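# Fastest Distributed Consensus under a Link Budget: A Golden-Ratio Bound and Nearly Optimal Cored Star Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—**We optimize the topology and the symmetric weights of distributed average consensus together, for networks with $N$ nodes and at most $N+c$ links, where $c\le N/2$. This is the range of average degree at most three, in which the Ramanujan bound is known to fail in general. For nonnegative link weights and $c\to\infty$, we prove a closed-form limit on the convergence rate of every such network, with no assumption on degrees or cycles. Stars whose center is a 4-regular expander come within 4.3% of this limit, measured by the Laplacian condition number, when $N/c$ is an integer at least three. They come within 1% when $c=o(N)$. In the latter case the best spectral gap lies asymptotically between $0.0893\,c/N$ and $\varphi^{-5}c/N\approx0.0902\,c/N$, where $\varphi$ is the golden ratio. The limit also holds for negative link weights if the average degree is fixed and the girth tends to infinity.**

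## I. INTRODUCTION

In distributed average consensus, each node repeatedly replaces its state by a weighted combination of its own state and those of its neighbors. The convergence rate depends on both the weights and the topology.

Jafarizadeh and Jamalipour [1] computed the optimal weights for stars with branches of different lengths. They observed that the central node is a bottleneck, and they spent additional links to replace it by $K$ parallel nodes. This raises a general question. How much speed can a given number of additional links buy, if they may be placed anywhere and weighted optimally?

We study this question for $N$ nodes and $N+c$ links, from nearly tree-like networks up to average degree three. The main result is a lower bound on the convergence time that covers all topologies and all nonnegative link weights as $c\to\infty$. For $c=o(N)$ it says that each additional link buys a spectral gap of at most $(\varphi^{-5}+o(1))/N$. A cored star obtains more than 99% of this amount, provided that its central nodes are wired as an expander rather than in parallel. We do not close the remaining 1%.

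Section II discusses earlier work, and Section III formulates the problem. Section IV states the results and Section V proves them, with two calculations left to the appendices. Section VI evaluates the bounds, and Section VII concludes.

## II. RELATED WORK

Xiao and Boyd [2] formulated weight optimization on a fixed graph as a semidefinite program. Closed-form solutions are known for particular topologies and branches [1, 3].

Kar, Aldosari and Moura [4] proposed Ramanujan graphs as consensus topologies. A $d$-regular Ramanujan graph has Laplacian condition number at most

$$\kappa_R(d)=\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$

For unweighted regular graphs this is asymptotically optimal, by the Alon–Boppana argument [5, 7]. Batson, Spielman and Srivastava [7] conjectured the same lower bound for weighted graphs of average degree $d$. Srivastava and Trevisan [8] and Chen, Shi and Trevisan [9] proved its leading term for large $d$, under assumptions on short cycles or on weighted degrees.

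The closest work is that of Ma, Tang, Wang and Zheng [10]. They attached pendant nodes to Ramanujan graphs and showed that the bound $\kappa_R(d)$ fails for infinitely many $d$ slightly above two. The topology in our Theorem 2 is their construction, to which we add closed-form weights. Our main contribution is Theorem 1, which supplies a valid and nearly attained replacement for $\kappa_R(d)$ when $2<d<3$. The order of magnitude $N/c$ already follows from separator bounds [12], and is familiar from ultrasparsifiers [11].

The proof uses several known ideas. Pairs of embeddings as dual certificates appear in [13]. Non-backtracking walks on irregular graphs are used in [14]. Square roots of walk probabilities, with alternating signs on a tree, are the test vectors of [8]. Equation (9) below is a variant of Zermelo's rating equations [15]. We use that equation to distribute the link budget among the nodes, and we choose the signs on a random forest so that no girth assumption is needed.

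## III. DISTRIBUTED AVERAGE CONSENSUS UNDER A LINK BUDGET

A network is a connected simple graph $G$ with $N$ nodes and real link weights $w_{uv}=w_{vu}$. The algorithm is

$$x(t+1)=(I-L)x(t),\qquad L=\sum_{uv}w_{uv}(e_u-e_v)(e_u-e_v)^T .$$

Convergence requires the eigenvalues of $L$ to satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we assume this throughout. Put $\kappa=\lambda_N/\lambda_2$. The second largest eigenvalue modulus (SLEM) of $I-L$ satisfies

$$1-\mathrm{SLEM}\le\frac{2}{\kappa+1},\tag{1}$$

with equality after the weights are rescaled. Minimizing the SLEM is therefore the same as minimizing $\kappa$.

Let $\kappa_{\rm opt}(N,c)$ be the infimum of $\kappa$ over all networks with $N$ nodes, at most $N+c$ links and nonnegative link weights. The self-weights $1-L_{vv}$ may have either sign. We call $c$ the *surplus* and write

$$\delta=2c/N\in(0,1].$$

The average degree is then at most $2+\delta$.

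## IV. MAIN RESULTS

### A. Arbitrary Topology

Define

$$\Gamma(\sigma,\delta)=\frac{\sigma+1}{\sigma-1}\cdot\frac{\bigl(\sigma+\sqrt{\sigma^2-\delta}\bigr)^2}{\delta},\qquad \kappa^*(\delta)=\min_{\sigma>1}\Gamma(\sigma,\delta).\tag{2}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $2\le c\le N/2$, every network with $N$ nodes, at most $N+c$ links and nonnegative link weights satisfies*

$$\kappa\ge\bigl(1-C_0(\log c)^{-1/4}\bigr)\,\kappa^*(2c/N).$$

**Remark 1.** The logarithmic derivative of $\Gamma$ in $\sigma$ is $2/\sqrt{\sigma^2-\delta}-2/(\sigma^2-1)$. Hence the minimizer satisfies $\sigma^2=(3+\sqrt{5-4\delta})/2$, and

$$\delta=3\sigma^2-\sigma^4-1,\qquad \kappa^*=\frac{1+s}{1-s},\qquad s=\frac{\sigma^3}{2\sigma^2-1}.\tag{3}$$

Here $\sqrt2\le\sigma<\varphi=(1+\sqrt5)/2$ and $2\sqrt2/3\le s<1$. We have $\kappa^*\le\Gamma(\varphi,\delta)\le4\varphi^5/\delta$, and $\delta\kappa^*\to4\varphi^5$ as $\delta\to0$. At the other end, $\kappa^*(1)=\kappa_R(3)$.

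### B. Expander-Cored Star Topology

An *expander-cored star* with parameters $(\Delta,j)$ consists of a connected $\Delta$-regular core, with $j-1$ leaves attached to each core node. Its density is $\delta=(\Delta-2)/j$.

**Theorem 2.** *Let $\Delta\ge3$, $j\ge2$ and $\sigma=\sqrt{\Delta-1}$. Suppose that all adjacency eigenvalues of the core other than $\Delta$ lie in $[-2\sigma,2\sigma]$. Let $s\in(0,1)$ solve $(\sigma-s)^2=j\sigma^2(1-s^2)$. Give the core links weight $w_0$ and the leaf links weight $w_1$, where*

$$w_0=\frac{\sigma-s}{\sigma(\sigma^2-1)},\qquad w_1=\frac{\sigma-s}{j\sigma}.\tag{4}$$

*Then $\mathrm{SLEM}\le s$ and $\kappa\le\Gamma(\sigma,\delta)$. Moreover, for integers $c\to\infty$ and uniformly in $N\ge2c$,*

$$\kappa_{\rm opt}(N,c)\le(1+o(1))\,\Gamma\bigl(\sqrt3,\,2/\lceil N/c\rceil\bigr).\tag{5}$$

The same function $\Gamma$ appears in both theorems. Thus Theorem 1 says that no network asymptotically beats the cored star formula, evaluated at the best *real* core degree $\sigma^2+1$. This degree lies between $3$ and $\varphi^2+1\approx3.618$.

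**Corollary 1.** *Let $c\to\infty$ through the integers.*

*(a) If $c=o(N)$, then*

$$2\varphi^5-o(1)\le\frac cN\,\kappa_{\rm opt}(N,c)\le6(2+\sqrt3)+o(1).\tag{6}$$

*The two constants are $22.18\ldots$ and $22.39\ldots$.*

*(b) If $N/c$ is an integer at least three, then $1-o(1)\le\kappa_{\rm opt}/\kappa^*\le1.043+o(1)$. If $N/c=2$, the ratio tends to one.*

**Remark 2.** A generic $K$-cored star [1] with $n$ branches has surplus $(K-1)n-K$. If no branch contains more than half of the noncentral nodes, then $\kappa\ge N/K$ for all weights, however large $n$ is. An expander core instead gives $\kappa=O(N/c)$.

### C. Negative Link Weights

The optimal weights in [1] are positive, but the formulation in [1, 2] also permits negative ones.

**Theorem 3.** *Allow arbitrary real link weights.*

*(a) As $c\to\infty$ with $c\le N/2$, every network with at most $N+c$ links has $\kappa\ge(1-o(1))N/c$.*

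*(b) Fix $\delta\in(0,1]$. If a sequence of networks has average degree at most $2+\delta$, and both $N$ and the girth tend to infinity, then $\liminf\kappa\ge\kappa^*(\delta)$.*

## V. PROOF OF MAIN RESULTS

We construct two embeddings of the network. The first is widely spread. The second is folded into a small region, although none of its links is shorter. Until the proof of Theorem 1 is complete, $\sigma$ and $s$ are given by (3). The surplus $c$ need not be an integer in that proof.

*Two Embeddings of the Network*

For vectors $X_v,Y_v$ in Euclidean spaces, put

$$\operatorname{Var}X=\sum_v\|X_v\|^2-\frac1N\Bigl\|\sum_vX_v\Bigr\|^2,\qquad \Psi_{uv}=\|Y_u-Y_v\|^2-\|X_u-X_v\|^2 .$$

**Lemma 1.** *For arbitrary real link weights,*

$$\lambda_2\operatorname{Var}X\le\lambda_N\sum_v\|Y_v\|^2-\sum_{uv}w_{uv}\Psi_{uv}.\tag{7}$$

*Proof.* The Rayleigh bounds, applied to each coordinate, give $\lambda_2\operatorname{Var}X\le\sum w_{uv}\|X_u-X_v\|^2$ and $\sum w_{uv}\|Y_u-Y_v\|^2\le\lambda_N\sum\|Y_v\|^2$. ∎

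Remark 2 follows at once. Let $X$ vanish on the central nodes and equal a constant unit vector on each branch. By the polygon inequality, these vectors can be chosen so that $\sum X_v=0$. Let $Y$ be the indicator of the central nodes minus its mean. Then $\Psi=0$ on every link, and (7) gives $\kappa\ge N/K$.

*Pruning*

Choose $D\ge1$, put $k=\lceil D^3\rceil$, and assume

$$c\ge D^2(D+1)^k.\tag{8}$$

Fix a rooted spanning tree $T$, and call the other links *chords*. There are at most $c+1\le2c$ chords. Give each node a load equal to $c/N$ plus the number of chords at that node. The total load is at most $5c$.

While the remaining tree has load greater than $D$, choose a deepest node whose subtree has load greater than $D$. Put this node in a set $S$ and cut off its subtree. At the end, $|S|\le5c/D$.

Call the components of $T-S$ *cells*. Each cell has load at most $D$, so it contains at most $DN/c$ nodes and meets at most $D$ chords. Let $H=G-S$.

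*Distribution of the Surplus over the Nodes*

Put $\eta=c/(DN)$. Mark one node in each component of $H$ that is a tree. Set $\eta_v=\eta+1$ at marked nodes and $\eta_v=\eta$ at the other nodes of $H$. Below, $u\sim v$ means adjacency in $H$.

**Lemma 2.** *There are numbers $z_v>0$, $v\in H$, such that*

$$1+z_v=\eta_v+\sum_{u\sim v}\frac{z_u}{z_u+z_v}.\tag{9}$$

*They satisfy $\sum_vz_v\le c+c/D$ and $z_v\le D+1$.*

*Proof.* With $z_v=e^{\xi_v}$, equation (9) says that $\xi$ is a critical point of

$$\Phi(\xi)=\sum_v\bigl(e^{\xi_v}+(1-\eta_v)\xi_v\bigr)+\sum_{uv\in H}\log\bigl(e^{-\xi_u}+e^{-\xi_v}\bigr).$$

Assign a distinct incident link to each unmarked node. In a tree component, use the link toward the marked node. In any other component, orient a connected spanning subgraph with one cycle so that each node has one outgoing link.

Bound the logarithm from below by $-\xi_v$ on the link assigned to $v$, and by $-(\xi_u+\xi_v)/2$ on unassigned links. This gives $\Phi\ge\sum_v(e^{\xi_v}-b_v\xi_v)$ with all $b_v\ge\eta>0$. Hence $\Phi$ attains its minimum, and (9) has a solution.

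When (9) is summed over $H$, each link contributes one. Thus $\sum z_v$ equals $\eta|H|$ plus the sum of (links minus nodes) over the components that are not trees. The cycle space of $H$ has dimension at most $c+1$, so this last sum is at most $c$.

Finally, sum (9) over a cell with $n$ nodes. At most $n-1+D$ links of $H$ meet the cell, and its numbers $\eta_v$ sum to at most two. Hence its numbers $z_v$ sum to at most $D+1$. ∎

*Non-Backtracking Walks*

For nodes and links of $H$, write

$$p_v=1+z_v\le3D,\qquad q_{uv}=1+z_u+z_v,\qquad \mu_{vu}=\frac{z_u}{z_u+z_v}.$$

A walk is non-backtracking if it never immediately reverses a step. Its weight is the product of $1/q_{uv}$ over its steps, and a walk of length zero has weight one.

Let $m_v(o)$ be $\eta_o$ times the total weight of the non-backtracking walks in $H$ from $v$ to $o$. Let $m_{vu}(o)$ be the part contributed by walks whose first step is $v\to u$.

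A direct calculation and (9) give

$$q_{uv}\mu_{vu}=p_u-\mu_{uv}=\eta_u+\sum_{a\sim u,\ a\ne v}\mu_{ua}.$$

This has the form $\mu=b+\mathcal T\mu$, where $\mu$ and $b$ are positive vectors and $\mathcal T$ is a nonnegative matrix. Since $\mathcal T\mu<\mu$ entrywise, $\mathcal T$ has spectral radius less than one. Therefore $\mu=\sum_{i\ge0}\mathcal T^ib$, which is the sum over walks. Together with (9), this shows that

$$\sum_om_{vu}(o)=\mu_{vu},\qquad \sum_om_v(o)=p_v.\tag{10}$$

We may therefore define a probability measure $\mathbb P_v$ on finite non-backtracking walks from $v$. A walk ending at $o$ receives its weight multiplied by $\eta_o/p_v$. The vector

$$f_v=\Bigl(\sqrt{m_v(o)/p_v}\Bigr)_{o\in H}$$

has norm one.

For every link $ab$ of $H$,

$$\sum_v\mathbb E_v[\text{number of steps along }ab]\le\frac{3D}{\eta}=\frac{3D^2N}{c}.\tag{11}$$

To see this, split a walk just before a step $a\to b$. By reversal and (10), the possible initial parts have total weight at most $p_a/\eta$. The final parts, including the factor $\eta_o$, contribute at most $\mu_{ab}$. Now add the two directions, and use $p_v\ge1$ and $\mu_{ab}+\mu_{ba}=1$.

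*Signs from a Random Forest*

Fix $o$, and consider a link $uv$ in its component. Write $q=q_{uv}$ and $t=\sqrt{m_u(o)/m_v(o)}$. Removing the first step of a walk gives $qm_{vu}=m_u-m_{uv}$ and $qm_{uv}=m_v-m_{vu}$. Solving these equations, and using $m_{vu},m_{uv}\ge0$, we obtain

$$\frac{m_{vu}(o)}{m_v(o)}=\frac{qt^2-1}{q^2-1},\qquad \frac1q\le t^2\le q.\tag{12}$$

Order the nodes of the component by $m_v(o)$, breaking ties arbitrarily. Each node $v$ selects at most one neighbor, choosing $u$ with probability $m_{vu}(o)/m_v(o)$. These probabilities sum to at most one. The selected link is kept if $u$ is higher than $v$.

The kept links form a forest, since the lowest node of a cycle would have selected two links. Choose signs $\varepsilon_v(o)=\pm1$ that differ across every kept link. Outside the component, put $\varepsilon_v(o)=1$.

Let $\chi_{uv}(o)$ be the probability that $\varepsilon_u(o)\ne\varepsilon_v(o)$. By (12), the lower endpoint of a link selects it with the larger probability. Hence

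$$\chi_{uv}(o)\ge\frac{q\max(t^2,t^{-2})-1}{q^2-1}.\tag{13}$$

For any two nodes of $H$, put

$$C=\sum_of_u(o)f_v(o),\qquad U=\sum_of_u(o)f_v(o)\chi_{uv}(o),$$

so that $0\le U\le C\le1$. Also define

$$\beta(Q)=\begin{cases}Q^{-1/2},&1<Q\le4,\\[2pt] 4/(Q+4),&Q\ge4,\end{cases}\qquad \beta_v=\beta(1+2z_v).$$

Then $\beta(Q)\le Q^{-1/2}$ and $1/p_v\le\beta_v<1$. The next lemma is proved in Appendix A.

**Lemma 3.** *For every link $uv$ of $H$,*

*(a) $(1-\beta_u)(1-\beta_v)U\ge(\beta_u+\beta_v)(1-C)$;*

*(b) $C/q+(1-1/q)U\ge1/\min(p_u,p_v)$.*

*Construction of the Embeddings*

Call $v\in H$ *light* if $sp_v\le1$, and *heavy* otherwise. Light nodes play the role of leaves, and heavy nodes that of the core. Set

$$(A_v,B_v)=\begin{cases}\bigl(1/(sp_v),\,1/p_v\bigr),&v\text{ light},\\[2pt] (1,\,\beta_v),&v\text{ heavy},\end{cases}$$

and put $x_v=(A_v+B_v)/2$ and $y_v=(A_v-B_v)/2$. We have $1\le A_v\le1/s$ and $1/p_v\le B_v\le\beta_v$. In particular, $1/2\le x_v\le2$ and $0\le y_v\le1$.

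For $v\in H$, define

$$X_v=x_vf_v,\qquad Y_v=\bigl(y_vf_v(o)\varepsilon_v(o)\bigr)_o .$$

The inner product for the vectors $Y_v$ is the sum over $o$, followed by expectation over the forests. For $v\in S$, let $X_v=0$, and let $Y_v$ have length two in a new orthogonal direction of its own.

We claim that $\Psi_{uv}\ge0$ on every link of $G$. This is clear for links meeting $S$. For $u,v\in H$, expanding the squares gives

$$\Psi_{uv}=(A_uB_v+A_vB_u)C+(A_u-B_u)(A_v-B_v)U-A_uB_u-A_vB_v.\tag{14}$$

First replace $A_u$ and $A_v$ by one. Then (14) becomes $(1-B_u)(1-B_v)U-(B_u+B_v)(1-C)$. On a link this is nonnegative by Lemma 3(a), since $B_u\le\beta_u$ and $B_v\le\beta_v$.

Now restore $A_v$ at each light endpoint $v$ in turn. Since $A_u\ge1$, $B_u\ge1/p_u\ge1/q$ and $C\ge U$, Lemma 3(b) gives

$$\frac{\partial\Psi_{uv}}{\partial A_v}=B_uC+(A_u-B_u)U-B_v\ge\frac Cq+\Bigl(1-\frac1q\Bigr)U-\frac1{p_v}\ge0 .$$

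This proves the claim. The contribution of each node is controlled by the following lemma, proved in Appendix B.

**Lemma 4.** *For every $v\in H$,*

$$x_v^2-\kappa^*y_v^2\ge\frac{1+s}{2s}\Bigl(1-\frac{2z_v}{\delta}\Bigr).$$

*Proof of Theorem 1*

Sum Lemma 4 over $H$. Using Lemma 2, $|S|\le5c/D$ and $\kappa^*\le2\varphi^5N/c$, we obtain

$$\kappa^*\sum_{v\in G}\|Y_v\|^2\le\sum_{v\in G}\|X_v\|^2+O(N/D).\tag{15}$$

All implied constants are absolute.

It remains to show that the mean of $X$ is small. Call $o$ *near* $v$ if they are joined by a walk in $H$ with at most $k$ chord steps. Write $f_v=f_v'+f_v''$, where $f_v'$ retains the coordinates near $v$. By (11), applied to the at most $2c$ chords, and Markov's inequality,

$$\sum_v\|f_v''\|^2\le\sum_v\mathbb P_v(\text{more than }k\text{ chord steps})\le\frac{6D^2N}{k}\le\frac{6N}D .$$

At most $(D+1)^k$ cells can be reached from a given node with at most $k$ chord steps. By (8), each $o$ is therefore near at most $(D+1)^kDN/c\le N/D$ nodes. The Cauchy–Schwarz inequality gives

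$$\Bigl\|\sum_vx_vf_v'\Bigr\|^2\le\frac{4N^2}D,\qquad \Bigl\|\sum_vx_vf_v''\Bigr\|^2\le\frac{24N^2}D .$$

Hence $\operatorname{Var}X\ge\sum\|X_v\|^2-56N/D$. Also $\sum\|X_v\|^2\ge(N-|S|)/4$. For large $D$, (15) now yields

$$\operatorname{Var}X\ge N/5,\qquad \kappa^*\sum_v\|Y_v\|^2\le\bigl(1+O(1/D)\bigr)\operatorname{Var}X.\tag{16}$$

Since $w_{uv}\Psi_{uv}\ge0$, Lemma 1 gives $\kappa\ge(1-O(1/D))\kappa^*$. The choice $D=(\log c)^{1/4}$ satisfies (8) for large $c$. Increasing $C_0$ covers the remaining values of $c$. ∎

*Proof of Theorem 2*

Here $\sigma$ and $s$ are as in Theorem 2. Vectors that vanish on the core and sum to zero on the leaves of each core node have eigenvalue $w_1$.

Each eigenvector of the unweighted core Laplacian, with eigenvalue $\theta$, generates a two-dimensional invariant subspace. The characteristic polynomial of $L$ on this subspace is

$$P(\lambda)=\lambda(\lambda-jw_1)-w_0\theta(\lambda-w_1).$$

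For $\theta=0$, its roots are $0$ and $jw_1=1-s/\sigma$. All other values of $\theta$ lie in $[(\sigma-1)^2,(\sigma+1)^2]$.

The equation for $s$ gives $w_1=\sigma(1-s^2)/(\sigma-s)$. Consequently

$$w_1-(1-s)=\frac{s(1-s)(\sigma+1)}{\sigma-s}>0,\qquad (1+s)-w_1=\frac{s(1+s)(\sigma-1)}{\sigma-s}>0 .$$

Substituting (4), we find for $\theta\ne0$ that

$$P(1-s)=w_0(w_1-1+s)\bigl(\theta-(\sigma-1)^2\bigr)\ge0,$$

$$P(1+s)=w_0(1+s-w_1)\bigl((\sigma+1)^2-\theta\bigr)\ge0.$$

Since $P(w_1)=(1-j)w_1^2<0$, both roots lie in $[1-s,1+s]$. This proves $\mathrm{SLEM}\le s$.

The number $\rho=\sqrt{(1+s)/(1-s)}$ is the root greater than one of $(\sigma-1)\rho^2-2\sigma\sqrt j\,\rho+\sigma+1=0$. Solving this equation with $j=(\sigma^2-1)/\delta$ gives $\rho^2=\Gamma(\sigma,\delta)$.

For (5) we use Friedman's theorem [6]. For fixed $\Delta\ge3$ and $K\to\infty$ with $\Delta K$ even, it provides simple $\Delta$-regular graphs on $K$ nodes whose adjacency eigenvalues, apart from the largest, have modulus at most $2\sqrt{\Delta-1}+o(1)$.

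Take $\Delta=4$, $K=c$ and $j=\lceil N/c\rceil$. Moving the nonzero core eigenvalues into $[(\sigma-1)^2,(\sigma+1)^2]$ changes the quadratic form of $L$ by a factor $1+o(1)$, uniformly in $j$. Thus $\kappa\le(1+o(1))\Gamma(\sqrt3,2/j)$.

Finally, delete leaves until $N$ nodes remain. By rank-one interlacing, deleting a leaf neither decreases $\lambda_2$ nor increases the largest eigenvalue. The resulting network has $N+c$ links. ∎

*Proof of Corollary 1*

Part (a) follows from Theorem 1, Remark 1 and (5).

For (b), note that $\partial_\delta\log(\sigma+\sqrt{\sigma^2-\delta})$ increases with $\sigma$. Hence $\Gamma(\sqrt3,\delta)/\Gamma(\sigma,\delta)$ increases with $\delta$ for each $\sigma\in[\sqrt2,\varphi]$. The same is then true of $\Gamma(\sqrt3,\delta)/\kappa^*(\delta)$, which equals $1.0423\ldots$ at $\delta=2/3$. For $N=2c$, use Friedman's cubic graphs with equal weights. ∎

*Proof of Theorem 3*

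(a) Prune with $D=(\log c)^{1/4}$. Enlarge $S$ to $S'$ by adding one endpoint of every chord, so that $|S'|\le(1+o(1))c$. Assign orthonormal vectors to the cells. Let $X_v$ be the vector of the cell of $v$ for $v\notin S'$, and let $X_v=0$ on $S'$. Let $Y$ be the indicator of $S'$ minus its mean.

Then $\Psi=0$ on every link, $\operatorname{Var}X\ge(N-|S'|)(1-D/c)$, and $\sum\|Y_v\|^2=|S'|(N-|S'|)/N$. Lemma 1 gives the result.

(b) Put $c=\delta N/2$, fix a large $D$, and scale the weights so that $\lambda_N=1$. Then $\sum_uw_{uv}^2\le1$ for every $v$.

Deleting negative links increases the quadratic form of $L$, so the positive links form a connected graph. Choose $T$ within this graph, and count every other link as a chord. Let $H$ contain only the positive links of $G-S$. The construction of $X$ and $Y$ applies unchanged. In particular, (11), (14) and (16) hold, and $\Psi\ge0$ on positive links.

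On links meeting $S$ we have $\Psi\le8$. Their total absolute weight is at most

$$\sum_{v\in S}\sqrt{\deg v}\le\sqrt{3N|S|}=O(N/\sqrt D).$$

For any other negative link $uv$, (14) gives $\Psi_{uv}\le(A_uA_v+B_uB_v)C\le3C$. If the girth is $g$, then $u$ and $v$ are at distance at least $g-1$ in $H$. Hence $C\le r_u+r_v$, where $r_v^2=\mathbb P_v(\text{length}\ge(g-1)/2)$.

Summing (11) over all links and applying Markov's inequality gives $\sum r_v^2=o(N)$, and so $\sum r_v=o(N)$. Each node of $H$ meets at most $D$ negative links. Therefore

$$-\sum_{uv}w_{uv}\Psi_{uv}\le O(N/\sqrt D)+o(N).$$

By (7) and (16), $\lambda_2\le1/\kappa^*+O(D^{-1/2})+o(1)$. Let $N\to\infty$, and then let $D\to\infty$. ∎

## VI. NUMERICAL RESULTS

Table 1 evaluates the closed-form bounds for large networks. The cored stars stay close to the lower bound as the links become scarce. The Ramanujan formula grows like $\delta^{-2}$, whereas the optimum grows like $\delta^{-1}$.

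Table 1. Limiting condition numbers at average degree $d=2+\delta$.

| $d$ | Lower bound $\kappa^*$ | Achieved | $(\Delta,j)$ | Ratio | $\kappa_R(d)$ |
|---|---|---|---|---|---|
| 3 | 33.97 | 33.97 | cubic, no leaves | 1.000 | 33.97 |
| 8/3 | 57.06 | 59.48 | (4, 3) | 1.042 | 61.98 |
| 5/2 | 79.56 | 81.18 | (3, 2) | 1.020 | 97.99 |
| 2.2 | 213.1 | 216.4 | (4, 10) | 1.016 | 482.0 |
| 2.02 | 2210 | 2232 | (4, 100) | 1.010 | 40802 |

## VII. CONCLUSION

We have bounded the consensus rate of every network with nonnegative link weights, a large surplus and average degree at most three. When $c\to\infty$ and $c=o(N)$, the bound determines the joint optimum over topologies and weights to within 1%. A star with an expander core and two distinct link weights achieves this accuracy.

Two questions remain open. The first is to close the gap in (6), where cores that mix degrees three and four are natural candidates. The second is whether negative weights can beat $\kappa^*$ on networks with many short cycles.

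## APPENDIX A

### PROOF OF LEMMA 3

Only nodes $o$ in the component of the link contribute to $C$ and $U$.

*Part (a).* Define $Q>1$ by

$$\Bigl(\frac{Q-1}{Q+1}\Bigr)^2=\frac{z_uz_v}{p_up_v}.$$

The quantity $\log\frac{1+\beta(R)}{1-\beta(R)}$ is a concave function of $\log\frac{R-1}{R+1}$. Indeed, its derivative with respect to this variable is

$$-\frac{R+1}{2\sqrt R}\quad(R\le4),\qquad -\frac{4(R^2-1)}{R(R+8)}\quad(R\ge4),$$

which is continuous and decreasing. At $R=1+2z_v$ we have $(R-1)/(R+1)=z_v/p_v$. Concavity therefore gives

$$\frac{\beta_u+\beta_v}{(1-\beta_u)(1-\beta_v)}=\frac12\Bigl(\frac{1+\beta_u}{1-\beta_u}\cdot\frac{1+\beta_v}{1-\beta_v}-1\Bigr)\le b:=\frac{2\beta(Q)}{(1-\beta(Q))^2}.$$

It suffices to prove $U\ge b(1-C)$.

Put $J(t)=(t+1/t)/2$ and $h=(p_u+p_v)/(2\sqrt{p_up_v})\ge1$. By (10), $\sum_of_u(o)f_v(o)J(t)=h$. It is thus enough to show, for each $o$, that

$$\chi_{uv}(o)\ge b\bigl(J(t)/h-1\bigr).\tag{17}$$

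By symmetry we may assume $t\ge1$. We may also assume $J(t)>h$, since otherwise (17) is trivial.

The identities $p_u+p_v=q+1$ and $p_up_v-z_uz_v=q$ give $J(\sqrt q)=hJ(\sqrt Q)$. Since $t\le\sqrt q$, there is $r\in(1,\sqrt Q]$ with $J(t)=hJ(r)$. We claim that

$$\chi_{uv}(o)\ge\frac{qt^2-1}{q^2-1}\ge\frac{t^2-1}{q-1}\ge\frac{r^2-1}{Q-1}.\tag{18}$$

The first inequality is (13), and the second follows from $t^2\le q$. For the third, $\log(t^2-1)$ is a concave function of $\log J(t)$, because its derivative $2t^2(t^2+1)/(t^2-1)^2$ decreases. The interval $[\log J(t),\log J(\sqrt q)]$ is the interval $[\log J(r),\log J(\sqrt Q)]$ shifted to the right by $\log h$. Hence $(q-1)/(t^2-1)\le(Q-1)/(r^2-1)$, which proves (18).

Since $J(r)-1=(r-1)^2/(2r)$, inequality (17) now follows from

$$\Lambda(r):=\frac{r(r+1)}{r-1}\ge\frac{b(Q-1)}2 .\tag{19}$$

The function $\Lambda$ decreases on $(1,1+\sqrt2]$, and its minimum is $3+2\sqrt2>5.8$. If $Q\le5$, the bound $\beta(Q)\le Q^{-1/2}$ gives $b(Q-1)/2\le\Lambda(\sqrt Q)\le\Lambda(r)$. If $Q\ge5$, then $b(Q-1)/2=4(Q+4)(Q-1)/Q^2\le5.76$. This proves (19).

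*Part (b).* Assume $p_u\ge p_v$, and put $t_0=\sqrt{p_u/p_v}\ge1$. By (13),

$$\frac1q+\Bigl(1-\frac1q\Bigr)\chi_{uv}(o)\ge\frac{1+t^2}{q+1}.$$

We have $f_u(o)=f_v(o)t/t_0$, $\sum_of_v(o)^2=1$ and $\sum_of_v(o)^2t^2=t_0^2$. Also

$$t+t^3-t_0-t_0^3-\frac{1+3t_0^2}{2t_0}(t^2-t_0^2)=(t-t_0)^2\Bigl(t+\frac{t_0^2-1}{2t_0}\Bigr)\ge0 .$$

It follows that

$$\frac Cq+\Bigl(1-\frac1q\Bigr)U\ge\frac{\sum_of_v(o)^2(t+t^3)}{t_0(q+1)}\ge\frac{1+t_0^2}{q+1}=\frac1{p_v}.\qquad∎$$

## APPENDIX B

### PROOF OF LEMMA 4

Omit the index $v$, and put

$$F=2AB-s(A^2+B^2),\qquad Q=1+2z,\qquad n=2\sigma^2-1,\qquad \nu=\frac{\sigma^2-1}{\sigma^3n}.$$

By (3), $x^2-\kappa^*y^2=F/(2(1-s))$ and $(1-s^2)/s=\nu\delta$. The lemma is therefore equivalent to

$$E:=F-\nu(\delta+1-Q)\ge0 .$$

*Light nodes.* Since $\delta\le1$,

$$F=\frac{\nu\delta}{(1+z)^2}\ge\nu\delta(1-2z)\ge\nu(\delta-2z).$$

*Heavy nodes with $Q\le4$.* Here $A=1$ and $B=Q^{-1/2}$. Substituting (3) and factoring gives

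$$E=\frac{(B-1/\sigma)^2}{\sigma n}\left[\frac{(\sigma^2-1)(2\sigma B+1)}{B^2}-\sigma^4\right].$$

Heaviness means $Q>(2-s)/s\ge(2-s)^2$, so $1/B\ge2-s\ge1$. The bracket is thus at least $(\sigma^2-1)(2\sigma+1)(2-s)-\sigma^4$.

Put $a=1+\sigma-\sigma^2\in(0,\sqrt2-1]$. Then $\sigma^4=(\sigma^2-1)(2\sigma+1)+a^2$ and $1-s=(\sigma-1)a/n$. The lower bound for the bracket becomes

$$a\left[\frac{\sigma^2-1}{n}(2\sigma+1)(\sigma-1)-a\right].$$

This is nonnegative, because $(\sigma^2-1)/n\ge1/3$, $2\sigma+1\ge3$ and $\sigma-1\ge\sqrt2-1\ge a$.

*Heavy nodes with $Q\ge4$.* Here $B=4/(Q+4)\le1/2$, so $d^2E/dQ^2=B^3(2-3sB)/8>0$. At $Q=4$ we have $E\ge0$ by the previous case.

Write $\psi(t)=t^3(1-st)$, so that $\nu=\psi(1/\sigma)$. At $Q=4$ we have $dE/dQ=\psi(1/\sigma)-\psi(1/2)$. This is positive, since $\psi$ increases on $[0,3/4]$ and $1/2<1/\sigma<3/4$. By convexity, $E\ge0$ for all $Q\ge4$. ∎
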